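\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{An Exact Contraction Criterion for Modular Neural Control\\ on Arbitrary Interconnection Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly when sign constraints on modular neural policies with integral action guarantee contraction. Song, Slotine and Pham proposed such constraints for plants that an eventually constant change of coordinates turns into a hierarchy. We show that their inequalities alone do not imply contraction, and we replace their theorem by a necessary and sufficient criterion for every interconnection graph. The criterion has two parts: certain input couplings must lie on no cycle, and one explicit $n\times n$ matrix $M$ must be an M-matrix. It allows feedback cycles through states and inputs, non-diagonalizable Jacobians, persistently varying coordinates, unactuated states, and network weights of any size. When it holds, every closed loop in the class contracts in an explicit polyhedral norm. When it fails, some closed loop has an unstable periodic solution. We also identify $2M^{-1}$ as the exact worst-case gain from perturbations to the integrated absolute error. Constant quadratic metrics cannot recover the criterion, even for one subsystem.
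\end{abstract}

\section{Introduction}

Reinforcement learning (RL) changes the policy at every update. A stability guarantee is therefore most useful when it covers a whole class of networks and is cheap to enforce. Fixing the signs of the weights is among the cheapest options.

Song, Slotine and Pham \cite{song} pursue this idea with contraction theory \cite{lohmiller}. They diagonalize the state Jacobian by an eventually constant transformation and triangularize the input Jacobian. Each coordinate then gets its own network, fed with the error and its integral. The differential dynamics becomes a hierarchy of second-order subsystems. Their stability theorem asserts contraction whenever every subsystem has uniformly positive damping and stiffness.

This leaves two problems. First, damping and stiffness vary along trajectories, and their positivity does not exclude parametric resonance. Section~\ref{ex1} gives a counterexample to the theorem as stated. Second, the hierarchy is fragile, because model errors or moving eigenvectors create feedback cycles. We address both by finding all the specifications, on any graph, under which constraints of this kind guarantee contraction.

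\subsection{Technical contributions}

The main contribution is the Stability Theorem of Section~\ref{main}, a closed-form necessary and sufficient criterion for any number of subsystems. Its central step is necessity. The subsystems oscillate, so one would expect a test based on magnitudes to be conservative. We show that it loses nothing: an integrator can hold a perturbation indefinitely, so the subsystems can be excited one at a time without cancellation.

The same construction gives the exact worst-case sensitivity of the integrated error. To our knowledge, these are the first exact contraction and gain conditions for sign-constrained nonlinear proportional-integral (PI) policies on general graphs.

\subsection{Related work}

\subsubsection{Stable neural and PI control}
Cui et al.\ \cite{cui} prove that monotone neural PI controllers drive equilibrium-independent passive networks to constant set-points. Contraction is a stronger property, which also covers time-varying references and disturbances. Gokhale et al.\ \cite{gokhale} use constant quadratic metrics to certify recurrent networks and to design low-gain linear integral controllers. Learned metrics \cite{zinage,harapanahalli} certify a particular trained policy on a region.

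The closest exact result is due to Zhao \cite{zhao}, who finds all scalar linear PI gains that regulate a norm-bounded class of multivariable plants to constant set-points. Quadratic certificates are lossless there. Here the policies are nonlinear, the bounds are entrywise, and constant quadratic certificates are insufficient. Neither result contains the other.

\subsubsection{Modularity}
The auxiliary space, the use of one network per coordinate, and the reduction to signs of weights come from \cite{song}. Composite variables and combinations of contracting systems are treated in \cite{lohmiller,slotine}. M-matrix tests are classical sufficient conditions for interconnections \cite{siljak,russo}, and our sufficiency proof follows that pattern.

\subsubsection{Absolute stability}
A single subsystem is a planar switched system, for which worst-case switching gives exact tests \cite{boscain,margaliot}. Berezansky, Braverman and Idels \cite{berezansky} combine a composite variable with M-matrices to obtain sufficient tests for one second-order equation. We therefore do not claim the one-subsystem threshold as new. Polyhedral Lyapunov functions for linear inclusions are studied in \cite{molchanov}. In general dimension, deciding stability under switching is NP-hard \cite{gurvits}, so a closed-form criterion has to exploit special structure.

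\subsection{Paper organization}
\begin{enumerate}
\item Dynamic decomposition and the Stability Theorem.
\item Robustness.
\item Implementation and limitations.
\item Example 1: positive damping and stiffness are not enough.
\item Example 2: beyond constant quadratic metrics.
\item Concluding remarks.
\item Appendix, with the proofs.
\end{enumerate}

\section{Dynamic decomposition}

Absolute values and inequalities of vectors and matrices are entrywise. We write $e_j$ for the $j$th unit vector and $\rho$ for the spectral radius.

\subsection{Differential dynamics in the auxiliary space}

Consider $\dot y=f(y,u,t)$ with $y\in\mathbb R^n$. Put $z=T_y(t)y$ and $u=T_a(y,t)a$, where $T_y$ is $C^1$ and both $T_y$ and $T_y^{-1}$ are bounded. In these coordinates,
\begin{equation}\label{plant}
\dot z=g(z,a,t),\qquad A=\frac{\partial g}{\partial z},\qquad R=\frac{\partial g}{\partial a}.
\end{equation}
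If $T_a$ does not depend on $y$, then $A=(\dot T_y+T_y\frac{\partial f}{\partial y})T_y^{-1}$ and $R=T_y\frac{\partial f}{\partial u}T_a$. Neither matrix has to be triangular.

The indices $1,\dots,n$ are split into three sets, any of which may be empty.
\begin{itemize}
\item \emph{General} subsystems, $i\in\cG$, have $\dot s_i=z_i$ and $a_i=\pi^i(z_i,s_i)$. These are the subsystems of \cite{song}.
\item \emph{Composite} subsystems, $i\in\cC$, have the same form, but $\pi^i$ depends only on $z_i+\lambda_is_i$.
\item \emph{Unactuated} subsystems, $i\in\cU$, have no action and no integrator.
\end{itemize}
Indices in $\cG\cup\cC$ are called actuated, and they label the columns of $R$. Define the damping and stiffness by
\begin{equation}
d_i=-A_{ii}-R_{ii}\frac{\partial\pi^i}{\partial z_i},\qquad k_i=-R_{ii}\frac{\partial\pi^i}{\partial s_i},
\end{equation}
with $d_i=-A_{ii}$ and $k_i=0$ for $i\in\cU$. The displacements $x=\delta s$ and $v=\delta z$ satisfy
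\begin{equation}\label{diff}
\dot x_i=v_i,\qquad \dot v_i=-d_iv_i-k_ix_i+h_i,\qquad h_i=\sum_{j\ne i}\big(A_{ij}v_j+R_{ij}\,\delta a_j\big),
\end{equation}
where $x_j$ and $\delta a_j$ are absent for $j\in\cU$. Eq.~\eqref{diff} is exact: in these variables no second derivative of the policy appears.

\subsection{Linear constraints on the input gradients}

A \emph{specification} consists of the partition above and the following data:
\begin{itemize}
\item damping levels $\ell_i>0$ for all $i$;
\item integral ratios $\lambda_i>0$ for actuated $i$, with $\lambda_i>\ell_i$ for $i\in\cC$;
\item nonnegative $n\times n$ coupling bounds $\Gamma$ and $E$ with zero diagonals, where $Ee_j=0$ for $j\in\cU$.
\end{itemize}
We assume that $g$, $A$, $R$ and $\nabla\pi^i$ are continuous, and that $A$, $R$ and $\nabla\pi^i$ are bounded. The bound on $\nabla\pi^i$ is arbitrary and is not part of the specification. Such a closed loop is \emph{admissible} if, for some $\alpha>0$ and all states and times,
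\begin{align}
&|A_{ij}|\le\Gamma_{ij},\qquad |R_{ij}|\le E_{ij}|R_{jj}| &&(i\ne j),\label{A1}\\
&k_i\ge\alpha,\qquad d_i-k_i/\lambda_i\ge\ell_i+\alpha &&(i\in\cG\cup\cC),\label{A2}\\
&-A_{ii}\le2\lambda_i-\ell_i-\alpha &&(i\in\cC),\label{A3}\\
&d_i\ge\ell_i+\alpha &&(i\in\cU).\label{A4}
\end{align}
For $i\in\cC$ we have $d_i-k_i/\lambda_i=-A_{ii}$, so the damping of the plant itself lies in an interval centered at $\lambda_i$.

The policy is constrained only by Eq.~\eqref{A2}, which is linear in its input gradients. The constraints of \cite{song} are $d_i>\alpha$ and $k_i>\alpha$. With bounded derivatives, they amount to Eq.~\eqref{A2} for some small $\ell_i$ and some large $\lambda_i$.

\subsection{Exact solution for every type of combination}\label{main}

Draw an edge $j\to i$ whenever $\Gamma_{ij}+E_{ij}>0$. Let $\mu_i=\max(\ell_i,\lambda_i)$ for actuated $i$, and $\mu_i=0$ for $i\in\cU$. With $L=\diag(\ell)$, define
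\begin{equation}\label{M}
M=2(L-\Gamma)-(I+E)\diag(\mu).
\end{equation}
Its off-diagonal entries are nonpositive. Such a matrix is an \emph{M-matrix} if all its eigenvalues have nonnegative real part.

\medskip
\underline{Stability Theorem (proof in Appendices~\ref{suff} and \ref{nec}):} For every specification, the following are equivalent.
\begin{itemize}
\item[(a)] Every admissible closed loop is incrementally exponentially stable.
\item[(b)] Every admissible closed loop is contracting in a constant polyhedral norm.
\item[(c)] Both of these conditions hold:

(C1) no edge $j\to i$ with $j\in\cG$ and $E_{ij}>0$ lies on a directed cycle;

(C2) $M$ is an M-matrix.
\end{itemize}
If (c) holds and $\bar d$ bounds all $d_i$ and $\lambda_i$ from above, then every rate below
\begin{equation}\label{rate}
\beta=\min\Big\{\frac{\alpha}{2},\frac{\alpha^2}{4\bar d^{\,2}}\Big\}
\end{equation}
is achieved. If (c) fails, some admissible closed loop has a periodic solution with a Floquet multiplier of modulus greater than one. Its plant can be taken affine in $(z,a)$, and smooth and periodic in $t$.
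\medskip

Checking (c) requires only the strongly connected components of the graph and one eigenvalue. We spell out three cases.

\underline{Hierarchical combination:} If the graph is acyclic, the eigenvalues of $M$ are $2\ell_i-\mu_i$. The criterion is
\begin{equation}
\lambda_i\le2\ell_i\quad\text{for all actuated } i,
\end{equation}
for couplings of any size. The widest valid constraint of the form \eqref{A2} is thus $0<k_i<2\ell_i(d_i-\ell_i)$, with uniform margins. This is the sharp correction of the theorem in \cite{song}.

\underline{Feedback through the states:} Let all subsystems be general, with $E=0$ and $\lambda_i\le\ell_i$. Then $M=L-2\Gamma$, and the criterion is
\begin{equation}
\rho(L^{-1}\Gamma)\le\tfrac12 .
\end{equation}
Without integrators the threshold is $1$, so nonlinear integral action costs exactly half of the coupling margin.

This case covers every plant $\dot y=f_0(y,t)+B(y,t)u$ with $B$ invertible and $\partial f_0/\partial y$ continuous and bounded. Take $T_y=I$, $T_a=B^{-1}$, a common level $\ell_i\ge2\rho(\Gamma)$, and the policy of Section~\ref{impl}. No eigenvectors are needed, and $f_0$ enters only through bounds on its Jacobian.

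\underline{Feedback through the inputs:} Let all subsystems be composite, with common $\ell$ and $\lambda$. The criterion is
\begin{equation}
\rho(2\Gamma+\lambda E)\le2\ell-\lambda .
\end{equation}
If $A=-\lambda I$, we may take $\Gamma=0$ and $\ell$ arbitrarily close to $\lambda$. Every input coupling with $\rho(E)<1$ is then tolerated without triangularization. No other architecture can extend this range while rejecting all constant disturbances, because for $\rho(E)\ge1$ Eq.~\eqref{A1} allows the singular matrix $R=I-E/\rho(E)$.

\section{Robustness}

Tracking rewards are often accumulated errors. The matrix $M$ determines their worst-case sensitivity.

\medskip
\underline{Robustness Theorem (proof in Appendix~\ref{rob}):} Suppose that $Ee_j=0$ for $j\in\cG$ and that $M$ is a nonsingular M-matrix. In an admissible closed loop, add continuous disturbances $w(t)$ and $\tilde w(t)$ to $\dot z$. Any two resulting solutions with $s(0)=\tilde s(0)$ satisfy
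\begin{equation}\label{gain}
\int_0^\infty|z-\tilde z|\,dt\le2M^{-1}\Big(|z(0)-\tilde z(0)|+\int_0^\infty|w-\tilde w|\,dt\Big).
\end{equation}
Over the admissible class, no entry of $2M^{-1}$ can be decreased, even when $w=\tilde w=0$.
\medskip

The bound depends neither on $\alpha$ nor on the size of the network weights. It is therefore the same for all admissible policies visited during training.

\section{Implementation and limitations}

\subsection{Implementation}\label{impl}

Let $i\in\cG$, and suppose that $A_{ii}\le\bar a_i$ and $R_{ii}\ge\underline r_i>0$. The plant may be unstable. Choose $q_0>0$ and $p_0\ge0$ with $\underline r_ip_0>\ell_i+\bar a_i$, and use
\begin{equation}
\pi^i=-p_0z_i-q_0(z_i+\lambda_is_i)-F^i(z_i,\ z_i+\lambda_is_i),
\end{equation}
where $F^i$ is any multilayer perceptron with $\tanh$ activations and nonnegative weights. Its partial derivatives $F^i_1,F^i_2$ are bounded and nonnegative, and
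\[
k_i=\lambda_iR_{ii}(q_0+F^i_2),\qquad d_i-k_i/\lambda_i=-A_{ii}+R_{ii}(p_0+F^i_1).
\]
Hence Eq.~\eqref{A2} holds. Training still has to maintain only the signs of the weights. The essential change from \cite{song} is that the second network input is $z_i+\lambda_is_i$ instead of $s_i$. For $i\in\cC$, where the plant supplies the damping, omit $p_0$ and the first input.

\subsection{Limitations}

\paragraph{Exactness concerns the class} The destabilizing plants are time-varying, and the destabilizing policies may be steep. A particular plant, or policies with a prescribed Lipschitz bound, may contract although (c) fails.

\paragraph{Rate and sampling} We do not claim that the rate \eqref{rate} is optimal. The results are for continuous time, and sampling or delay would limit the usable slopes. We report no learning experiments.

\section{Example 1: Positive damping and stiffness are not enough}\label{ex1}

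For $n=1$ and $\lambda>2\ell$, the Stability Theorem gives a periodically forced loop that has uniformly positive $d$ and $k$ and an unstable periodic solution. The conclusion of \cite{song} also fails for an autonomous plant on the whole state space, with the integrators started at zero.

Let $k_0=65/16$ and $\phi(s)=\frac{81}{16}s-4\log\cosh s$. Consider
\[
\dot y_1=-\tfrac12y_1+u_1+u_2+\phi(-u_2/k_0),\qquad \dot y_2=-\tfrac12y_2+u_2,
\]
with $\dot s=y$, $u_1=-\phi(s_1)$ and $u_2=-k_0s_2$. Here $\partial f/\partial y=-\frac12I$, and $\partial f/\partial u$ is bounded and upper triangular with unit diagonal. So $T_y=T_a=I$ in the construction of \cite{song}. Its hypotheses hold, since $d_1=d_2=\frac12$ and $k_1,k_2>1$.

The solution with $s(0)=0$ and $y(0)=(2b,2b)$ is $s_1=s_2=be^{-t/4}\sin2t$. Along it, write $\partial s_1/\partial y_1(0)=e^{-t/4}\xi$. Then
\[
\ddot\xi+\big(5-4\tanh s_1(t)\big)\xi=0,\qquad(\xi,\dot\xi)(0)=(0,1).
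\]
As $b\to\infty$, the coefficient converges boundedly to $1$ where $\sin2t>0$ and to $9$ where $\sin2t<0$. By Gronwall's inequality, the solutions converge on bounded intervals. Over the two halves of each period $\pi$, the limiting equation maps $(0,1)\mapsto(1,0)\mapsto(0,3)$. Therefore
\[
\lim_{b\to\infty}\frac{\partial y_1(m\pi)}{\partial y_1(0)}=\big(3e^{-\pi/4}\big)^m,\qquad m=1,2,\dots
\]
Since $3e^{-\pi/4}>1$, the loop is not incrementally exponentially stable. The gap in \cite{song} is the step that infers convergence of a time-varying block from its pointwise eigenvalues.

\section{Example 2: Beyond constant quadratic metrics}

Take one general subsystem with any $0<\lambda\le2\ell$, so that all admissible loops contract. We show that some of them have no constant quadratic contraction metric.

Apply the construction in Lemma~2 below to the three modes $(p,q)=(0,0),(1,0),(0,1)$. It gives admissible loops whose Jacobians at three points tend to
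\[
J=\begin{bmatrix}0&1\\-k&-d\end{bmatrix},\qquad(d,k)=(\ell,0),\ (\ell+1,0),\ (\ell+1,\lambda).
\]
Suppose that each loop had such a metric. A normalized limit would give $0\ne P\succeq0$ with $PJ+J^TP\preceq0$ for all three matrices.

For the first two, $Je_1=0$, so $e_1^T(PJ+J^TP)e_1=0$. Semidefiniteness forces $J^TPe_1=0$, that is, $P_{11}=dP_{12}$. This holds for two values of $d$, so $P_{11}=P_{12}=0$. The third inequality then says that $v((\ell+1)v+\lambda x)\ge0$ for all $(x,v)$, which is false.

\section{Concluding remarks}

Sign constraints do guarantee contraction once the integral is mixed with the error in a bounded ratio. A hierarchy is then unnecessary, and one matrix describes exactly how damping is shared among integral action, state coupling and input coupling. We do not know an exact criterion on cyclic graphs when the policy slopes have a prescribed finite bound.

\section{Appendix}

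\subsection{Incremental exponential stability and M-matrices}

A closed loop with state $\xi=(s,z)$ is \emph{incrementally exponentially stable} if there are $C,\beta'>0$ such that all pairs of solutions satisfy
\[
\|\xi(t)-\tilde\xi(t)\|\le Ce^{-\beta'(t-t_0)}\|\xi(t_0)-\tilde\xi(t_0)\|,\qquad t\ge t_0 .
\]
It is \emph{contracting} in a norm if this holds with $C=1$. Since $T_y$ and $T_y^{-1}$ are bounded, incremental exponential stability passes to $(s,y)$.

Admissible vector fields are globally Lipschitz, and their flows are $C^1$ in the initial state. It therefore suffices to prove the decay estimate for Eq.~\eqref{diff} and to integrate it along the segment between two initial states.

We use the following standard facts \cite{berman}.
\begin{itemize}
\item If $Q$ has nonnegative off-diagonal entries, the largest real part of its eigenvalues is itself an eigenvalue, called the Perron root. It has nonnegative left and right eigenvectors, which are positive if $Q$ is irreducible.
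\item If $Q\ge0$ and $Qb\ge rb$ for some nonzero $b\ge0$, then $\rho(Q)\ge r$.
\item A nonsingular M-matrix has a nonnegative inverse. It remains a nonsingular M-matrix if entries are increased while those off the diagonal stay nonpositive.
\item The Perron root of $\Gamma-L$ has the sign of $\rho(L^{-1}\Gamma)-1$.
\end{itemize}

\subsection{Proof of the Stability Theorem: sufficiency}\label{suff}

Equivalence of norms gives (b)$\Rightarrow$(a). Here we prove (c)$\Rightarrow$(b).

\subsubsection{One subsystem}

For actuated $j$ and $0\le\theta_j<1$, put
\[
\ell_j'=\ell_j+\alpha,\qquad\mu_j'=\max(\ell_j',\lambda_j),\qquad\sigma_j=v_j+\mu_j'x_j,\qquad q_j=k_j/\mu_j',
\]
and define the norm
\[
V_j=(1-\theta_j)|v_j|+(1+\theta_j)|\sigma_j|.
\]
Note that $\mu_j'\le\bar d$. For $j\in\cC$, Eqs.~\eqref{A2} and \eqref{A3} give $\ell_j'\le\lambda_j$. Hence
\begin{equation}\label{action}
\mu_j'=\mu_j=\lambda_j,\qquad|R_{jj}\,\delta a_j|=q_j|\sigma_j|\qquad(j\in\cC).
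\end{equation}

\underline{Lemma 1:} Let $\omega_j=\mu_j$ for $j\in\cC$ and $\omega_j=2\bar d$ for $j\in\cG$. Along Eq.~\eqref{diff}, for almost every $t$,
\begin{equation}\label{one}
\dot V_j\le-(2\ell_j-\mu_j+\alpha-\theta_j\omega_j)|v_j|-2\theta_jq_j|\sigma_j|+2|h_j|.
\end{equation}

\underline{Proof:} Drop the index and let $D=d-q$. Since $\mu'\ge\lambda$, Eq.~\eqref{A2} gives $\ell'\le D\le\bar d$. We have
\[
\dot v=-Dv-q\sigma+h,\qquad\dot\sigma=(\mu'-D)v-q\sigma+h.
\]
Thus $\dot V\le\chi|v|-2\theta q|\sigma|+2|h|$, where
\[
\chi=-(1-\theta)D+(1+\theta)|\mu'-D|=\max\big\{(1+\theta)\mu'-2D,\ \ 2\theta D-(1+\theta)\mu'\big\}.
\]
Put $m'=2\ell'-\mu'$. Then $2\ell-\mu+\alpha\le m'\le\mu'$. The first term in the maximum is at most $\theta\mu'-m'$. For a general subsystem, the second is at most $2\theta\bar d-m'$. For a composite subsystem, Eq.~\eqref{A3} says $D\le2\mu'-\ell'$, so the second term is at most
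\[
\theta\mu'-m'-2(1-\theta)(\mu'-\ell')\le\theta\mu'-m'.
\]
In all cases $\chi\le\theta\omega-m'$, which proves the lemma. \hfill$\square$

For $j\in\cU$, put $V_j=2|v_j|$ and read $q_j|\sigma_j|$ as zero. Then
\begin{equation}\label{unact}
\dot V_j\le-2(\ell_j+\alpha)|v_j|+2|h_j|.
\end{equation}

\subsubsection{One strongly connected component}

The matrix $M$ is block triangular with respect to the strongly connected components of the graph. Let $\cB$ be one of them. By (C2), its block $M_\cB$ is an irreducible M-matrix or a nonnegative scalar. So there is $c>0$ with $c^TM_\cB\ge0$. For $j\in\cB$ define
\begin{equation}\label{cols}
\gamma_j=\frac1{c_j}\sum_{i\in\cB}c_i\Gamma_{ij},\qquad\eta_j=\frac1{c_j}\sum_{i\in\cB}c_iE_{ij}.
\end{equation}
Then
\begin{equation}\label{budget}
2\ell_j-\mu_j-2\gamma_j-\mu_j\eta_j=(c^TM_\cB)_j/c_j\ge0.
\end{equation}
By (C1), $\eta_j=0$ unless $j\in\cC$. For $j\in\cC$, Eq.~\eqref{budget} and $\ell_j\le\lambda_j-\alpha$ give $\eta_j\le1-2\alpha/\bar d$.

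Split $h_i=h_i^{\rm in}+h_i^{\rm out}$ into the terms coming from inside and outside $\cB$. By Eqs.~\eqref{A1} and \eqref{action},
\begin{equation}\label{inner}
\sum_{i\in\cB}c_i|h_i^{\rm in}|\le\sum_{j\in\cB}c_j\big(\gamma_j|v_j|+\eta_jq_j|\sigma_j|\big).
\end{equation}
Choose $\theta_j=\eta_j+\varepsilon$ with $\varepsilon=\alpha/(4\bar d)$. Then $\theta_j<1$ and $\theta_j\omega_j\le\mu_j\eta_j+\alpha/2$. Let $W_\cB=\sum_{j\in\cB}c_jV_j$. Combining Eqs.~\eqref{one}, \eqref{unact}, \eqref{budget} and \eqref{inner} gives
\begin{align*}
\dot W_\cB&\le-\sum_{j\in\cB\setminus\cU}c_j\Big(\frac\alpha2|v_j|+2\varepsilon q_j|\sigma_j|\Big)-\sum_{j\in\cB\cap\cU}2\alpha c_j|v_j|+2\sum_{i\in\cB}c_i|h_i^{\rm out}|\\
&\le-\beta W_\cB+2\sum_{i\in\cB}c_i|h_i^{\rm out}|.
\end{align*}
The last step uses $q_j\ge\alpha/\bar d$ and $V_j\le|v_j|+2|\sigma_j|$ for actuated $j$.

\subsubsection{Hierarchy of components}

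Number the components so that edges between them go from lower to higher numbers. Each $W_r$ is a norm on its own variables, and $A$, $R$, $\nabla\pi^i$ are bounded. Hence, for some constant $C$,
\[
\dot W_r\le-\beta W_r+C\sum_{r'<r}W_{r'}.
\]
For $0<\epsilon<1$, the constant polyhedral norm $W=\sum_r\epsilon^rW_r$ satisfies
\[
\dot W\le-\Big(\beta-\frac{C\epsilon}{1-\epsilon}\Big)W.
\]
Taking $\epsilon$ small proves (b) with any rate below $\beta$. \hfill$\square$

\subsection{Proof of the Stability Theorem: necessity}\label{nec}

We introduce a switched linear system, show that admissible loops can imitate it, and destabilize it when (c) fails.

\subsubsection{Switched test system}

A \emph{mode} is a constant linear system
\begin{equation}\label{mode}
\dot x=v,\qquad\dot v=Av-\sum_{j\in\cG\cup\cC}R_{\cdot j}\big[p_jv_j+q_j(v_j+\lambda_jx_j)\big].
\end{equation}
Here $A_{jj}=-\ell_j$ and $R_{jj}=1$, while $|A_{ij}|\le\Gamma_{ij}$ and $|R_{ij}|\le E_{ij}$ for $i\ne j$. The numbers $p_j,q_j\ge0$ are free, except that $p_j=0$ for $j\in\cC$.

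For bookkeeping, we now include $x_i$ with $\dot x_i=v_i$ also for $i\in\cU$, both here and in Eq.~\eqref{diff}. These variables influence no others, so they only add eigenvalues equal to $1$ to transition matrices.

A \emph{schedule} is a finite list of modes with durations. Let $\cS$ be the closure of the set of transition matrices of schedules. It is closed under products. A diagonal matrix $\Sigma$ with entries $\pm1$ acts on states by $(x,v)\mapsto(\Sigma x,\Sigma v)$. Conjugation by $\Sigma$ maps modes to modes, so it preserves $\cS$.

\subsubsection{Realization by a time-invariant policy}

\

\underline{Lemma 2:} For every schedule there are admissible closed loops, with plants affine in $(z,a)$ and smooth and periodic in $t$, that have periodic solutions with the following property. Over one period, the transition matrices of Eq.~\eqref{diff} at suitable successive times approximate those of the schedule at the ends of its modes, to any prescribed accuracy. The last of these times is the period.

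\underline{Proof:} Number the modes $m=1,\dots,m_0$ and let $\nu>0$ be small. Choose smooth scalar functions with $\varphi_j'\ge\nu$, $\psi_j'\ge0$, and
\[
\varphi_j'(\lambda_jm)=q_j^{(m)}+\nu,\qquad\psi_j'(\nu m)=p_j^{(m)}.
\]
Their first derivatives can be bounded independently of $\nu$. Take $\psi_j=0$ for $j\in\cC$, and set
\[
\pi^j=-\varphi_j(z_j+\lambda_js_j)-\psi_j(z_j+\nu s_j).
\]

Form a period from $m_0$ intervals of the scheduled durations, each followed by a gap of length $\nu$. Choose a smooth periodic scalar $\zeta(t)$ equal to $m$ on the $m$th interval. Choose smooth periodic $A(t)$ and $R(t)$ equal to $A^{(m)}-\nu I$ and $R^{(m)}$ on that interval, and equal to convex combinations of these values in the gaps. With $s_j^*=\zeta$ and $z_j^*=\dot\zeta$, define
\[
g(z,a,t)=\dot z^*+A(t)(z-z^*)+R(t)\big(a-\pi(z^*,s^*)\big).
\]
Then $(s^*,z^*)$ is a periodic solution. For actuated $j$ and small $\nu$, at all states,
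\[
k_j=\lambda_j\varphi_j'+\nu\psi_j'\ge\lambda_j\nu,\qquad d_j-k_j/\lambda_j=\ell_j+\nu+(1-\nu/\lambda_j)\psi_j'\ge\ell_j+\nu.
\]
Eqs.~\eqref{A1} and \eqref{A4} hold by construction, and Eq.~\eqref{A3} holds because $\lambda_j>\ell_j$ on $\cC$. So the loop is admissible.

On the $m$th interval, the Jacobian along the periodic solution is within $O(\nu)$ of the $m$th mode. In the gaps, it is bounded independently of $\nu$. Letting $\nu\to0$ proves the lemma. \hfill$\square$

By continuity of the spectral radius, it now suffices to find an element of $\cS$ with spectral radius greater than one.

\subsubsection{Four operations}

In this step and the next, assume $\rho(L^{-1}\Gamma)<1$. Then $N=(L-\Gamma)^{-1}\ge L^{-1}$, by the Neumann series. The following maps belong to $\cS$. The first three leave $x$ unchanged.
\begin{itemize}
\item \emph{Kick} at an actuated $j$: $v\mapsto v-R_{\cdot j}(v_j+\lambda_jx_j)$. Running a mode for time $\vartheta/q_j$ and letting $q_j\to\infty$ gives $v\mapsto v-(1-e^{-\vartheta})R_{\cdot j}(v_j+\lambda_jx_j)$. Now let $\vartheta\to\infty$. The kick is called \emph{plain} if $R_{\cdot j}=e_j$.
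\item \emph{Stop} at $j\in\cG$: set $v_j$ to zero. This is the same limit with $p_j$ in place of $q_j$ and $R_{\cdot j}=e_j$.
\item \emph{Pump} at $j\in\cG$: on states with $v_j=0$, add $bEe_jx_j$ to $v$, for any chosen $b\ge0$. Indeed, for $r\in[0,1]$, a kick with $R_{\cdot j}=e_j-rEe_j$ followed by a stop adds $r\lambda_jEe_jx_j$ and restores $v_j=0$. This can be repeated.
\item \emph{Coast} with signs $\Sigma$: $(x,v)\mapsto(x+\Sigma N\Sigma v,\,0)$. Take $p=q=0$ and $A=\Sigma(\Gamma-L)\Sigma$, and let the duration tend to infinity.
\end{itemize}

\subsubsection{Moves between states of rest}

Fix numbers $\kappa_j\ge\mu_j$ for $j\in\cG$, and let $\kappa_j=\mu_j$ otherwise. Define
\begin{equation}\label{K}
M_\kappa=2(L-\Gamma)-\diag(\mu)-E\diag(\kappa),\qquad K=N\big(\diag(\mu)+E\diag(\kappa)\big)=2I-NM_\kappa .
\end{equation}
Then $K\ge0$, its columns in $\cU$ vanish, and $K_{jj}\ge\mu_j/\ell_j\ge1$ for actuated $j$.

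Call a matrix $H$ \emph{attainable} if there are $G\in\cS$ and a sign matrix $\Sigma$ with $G(x,0)=(\Sigma Hx,0)$ for all $x$. Products of attainable matrices are attainable, because
\begin{equation}\label{prod}
(\Sigma G'\Sigma)\,G(x,0)=(\Sigma\Sigma'H'Hx,\,0).
\end{equation}

\underline{Lemma 3:} For each actuated $j$ there is an attainable $H_j\ge0$ that differs from $I$ only in column $j$, with
\[
(H_j-I)e_j=\begin{cases}(K-2I)e_j,&\lambda_j\ge\ell_j,\\ \tau(K-2I)e_j+O(\tau^2),&\lambda_j<\ell_j.\end{cases}
\]
In the second case $\tau>0$ is any sufficiently small number. We call $H_j$ the \emph{move} at $j$.

\underline{Proof:} Let $\Sigma_j=I-2e_je_j^T$ and start from $(x,0)$.

Suppose first that $\lambda_j\ge\ell_j$, so $\mu_j=\lambda_j$. If $j\in\cC$, kick with $R_{\cdot j}=e_j-Ee_j$. If $j\in\cG$, pump with $b=\kappa_j$ and then apply a plain kick. In both cases
\[
v=(-\mu_je_j+\kappa_jEe_j)x_j=\Sigma_j(\mu_je_j+\kappa_jEe_j)x_j .
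\]
Coasting with signs $\Sigma_j$ ends at
\[
x+\Sigma_jKe_jx_j=\Sigma_j\big(x+(K-2I)e_jx_j\big).
\]
This gives $H_j$, which is nonnegative because $K_{jj}\ge1$.

Suppose next that $\lambda_j<\ell_j$, so $j\in\cG$ and $\mu_j=\ell_j$. Apply a plain kick. Run the mode $p=q=0$, $A=\Sigma_j(\Gamma-L)\Sigma_j$ for time $\tau/\lambda_j$. Then stop at $j$ and pump with $b=\tau\kappa_j$. Up to terms $O(\tau^2)x_j$, the state is now
\[
\big(x-\tau e_jx_j,\ \ \tau(\Gamma+\kappa_jE)e_jx_j\big).
\]
Coast with signs $I$. Since $N\Gamma=NL-I$, the final position is $x+\tau(K-2I)e_jx_j+O(\tau^2)x_j$. All increments are multiples of $x_j$, so only column $j$ differs from $I$.

To check nonnegativity, let $x\ge0$. During the short run, $\Sigma_jv=e^{(\Gamma-L)t}\lambda_je_jx_j\ge0$. So $x_i$ does not decrease for $i\ne j$, and $x_j$ stays nonnegative when $\tau$ is small. After the stop and the pump we have $v\ge0$, so coasting decreases no coordinate. \hfill$\square$

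\subsubsection{Growth when the criterion fails}

Suppose that (c) fails. We first choose $\kappa$ so that $-M_\kappa$ has a positive Perron root. If (C2) fails, take $\kappa=\mu$. If (C1) fails, let $\kappa_j\to\infty$ at the tail of the offending edge. After adding a fixed multiple of $I$, the matrix $-M_\kappa$ is nonnegative. Its spectral radius is then at least the geometric mean of its entries along the cycle, which tends to infinity.

If $\rho(L^{-1}\Gamma)>1$, the single mode $p=q=0$, $A=\Gamma-L$ is unstable, and we are done. Otherwise, multiply $\Gamma$ by a factor slightly below one. This only shrinks the admissible class, keeps the Perron root $r$ of $-M_\kappa$ positive, and ensures $\rho(L^{-1}\Gamma)<1$.

Take a nonzero $b\ge0$ with $-M_\kappa b=rb$. By Eq.~\eqref{K},
\[
Kb=2b+rNb\ge\big(2+r/\max_i\ell_i\big)b,
\]
so $\rho(K)>2$. Let $c\ge0$ be a left Perron vector of $K$. It vanishes on $\cU$, because those columns of $K$ vanish. By Lemma~3, for small $\tau$ there is $\epsilon>0$ such that
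\[
c^TH_jx\ge c^Tx+\epsilon c_jx_j\qquad\text{for all }x\ge0\text{ and all }j\text{ with }c_j>0 .
\]
Let $H$ be the product of these moves, each used once. Starting from $x\ge0$, no coordinate decreases before its own move. Hence $c^THx\ge(1+\epsilon)c^Tx$ for all $x\ge0$, and so $\rho(H)\ge1+\epsilon$.

Eq.~\eqref{prod} with $G'=G$ gives an element of $\cS$ that maps $(x,0)$ to $(H^2x,0)$. Its spectral radius exceeds one. Lemma~2 then gives an admissible loop with a Floquet multiplier outside the unit disk. The derivative of its flow is unbounded in time, so (a) fails. \hfill$\square$

\subsection{Proof of the Robustness Theorem}\label{rob}

\subsubsection{Upper bound}

Join the two sets of initial data and disturbances by a segment. The derivative of the solution along this segment satisfies Eq.~\eqref{diff} with $x(0)=0$ and with $\delta w=w-\tilde w$ added to $h$.

Fix a vector $b>0$ and let $c^T=b^TM^{-1}$, which is positive. Define $\gamma_j$ and $\eta_j$ by Eq.~\eqref{cols} with $\cB=\{1,\dots,n\}$. The expression in Eq.~\eqref{budget} now equals $b_j/c_j$. As before, $\eta_j<1$ on $\cC$ and $\eta_j=0$ elsewhere.

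Take $\theta_j=\eta_j$ and $W=\sum_jc_jV_j$. Eqs.~\eqref{one}, \eqref{unact} and \eqref{inner} give
\[
\dot W\le-b^T|v|+2c^T|\delta w|,\qquad W(0)=2c^T|v(0)|.
\]
Therefore
\[
b^T\int_0^\infty|v|\,dt\le2b^TM^{-1}\Big(|v(0)|+\int_0^\infty|\delta w|\,dt\Big).
\]
Let $b\to e_i$ and integrate along the segment. This proves Eq.~\eqref{gain}.

\subsubsection{Optimality of every entry}

Since $2(L-\Gamma)\ge M$, the matrix $L-\Gamma$ is a nonsingular M-matrix. So Lemma~3 applies with $\kappa=\mu$, and $2I-K=NM$.

Fix $j$. Start the test system at $(0,e_j)$ and coast with signs $I$ to $(Ne_j,0)$. Then apply the moves at all actuated indices cyclically and indefinitely, adjusting signs as in Eq.~\eqref{prod}. Write $X=|x|$ for the magnitudes between moves. Let $Z$ be the vector sum of the absolute increments of $x$ over all coasts and short runs.

For any solution, $\int|v|\,dt$ dominates every sum of absolute increments of $x$. By Lemma~2, admissible loops with $x(0)=0$ and $v(0)=e_j$ therefore come arbitrarily close to, or exceed, each partial sum of $Z$. In particular, $Z\le2M^{-1}e_j$ by the upper bound. It remains to show that $Z\to2M^{-1}e_j$ as $\tau\to0$.

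Assign to a move at $i$ the amount $m=X_i$ if $\lambda_i\ge\ell_i$, and $m=\tau X_i$ otherwise. By the proof of Lemma~3, the move adds
\[
m\big(Ke_i+O(\tau)\big)\ \text{ to }Z,\qquad m\big((K-2I)e_i+O(\tau)\big)\ \text{ to }X.
\]
For the first formula when $\lambda_i<\ell_i$, note that to leading order the short run contributes $me_i$ and the coast contributes $mN\Gamma e_i$, and that $e_i+N\Gamma e_i=Ke_i$.

Let $Y$ be the sum of the vectors $me_i$ over all moves. Since $K_{ii}\ge1$ and $Z$ is bounded, $Y$ is bounded uniformly for small $\tau$. Summing over the moves gives
\[
Z=Ne_j+KY+O(\tau),\qquad\lim X=Z-2Y+O(\tau).
\]
Every actuated index is moved infinitely often and $Y$ is finite, so the actuated entries of $\lim X$ vanish. The other columns of $K$ are zero. Hence $KY=\frac12KZ+O(\tau)$, and
\[
NMZ=(2I-K)Z=2Ne_j+O(\tau).
\]
Thus $Z=2M^{-1}e_j+O(\tau)$.

Finally, on bounded time intervals, $v$ is the uniform limit of $(z-\tilde z)/\epsilon$ for initial offsets $\epsilon e_j$. So no entry in column $j$ of $2M^{-1}$ can be decreased in Eq.~\eqref{gain}. \hfill$\square$

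\end{document}
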